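\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Dual Bounds for Perturbed Mixed-Integer Programs via Solution Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much must be stored about a mixed-integer linear program (MILP) with bounded variables in order to give strong dual bounds after its data change. A perturbation may affect the objective and any $k$ constraints. In each of these rows it may change the coefficients of $n$ designated binary variables, as well as the right-hand side, by arbitrary amounts. We show that a pool of points, of polynomial size for fixed $k$, yields a valid \emph{dual} bound for every such perturbation. The bound is obtained by optimizing a magnified perturbation over the pool. Changes that make alternatives to the nominal solution cheaper or easier to satisfy are multiplied by a factor $\alpha=O(\sqrt{(k+1)n})$, the other coefficient changes are dropped, and tightenings of right-hand sides are divided by $\alpha$. Up to a feasibility tolerance, the bound is at least the true optimal value of the magnified instance. The size guarantee does not involve the size of a branch-and-bound tree or any condition number, and the pool can be computed by any exact MILP solver. We prove that, for fixed $k$, no data structure of size polynomial in $n$ achieves $\alpha=o(\sqrt n)$. More generally, for $6\le\alpha\le\sqrt{n/\log_2(2k+2)}$, the worst-case storage is exponential in $(k+1)n/\alpha^2$, up to a factor $O(\log\alpha)$ in the exponent and an enumeration of rows and residual scales. Continuous and general integer columns are covered with a logarithmic loss and a weaker, interval-type guarantee. For cost perturbations with a bounded stability region, we also construct one branch-and-bound tree with fixed multipliers that is exact on that region scaled by $1/\sqrt n$.

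\medskip
\noindent\textbf{Keywords:} Sensitivity Analysis $\cdot$ Mixed-Integer Linear Programming $\cdot$ Solution Pools
\end{abstract}

\section{Introduction}

Many mixed-integer linear programs (MILPs) are solved again and again with slightly different data. Good solutions for a new instance can often be recovered from earlier ones. It is much harder to certify quickly that no better solution has appeared.

Deza, Badilla and Dey~\cite{DBD} address this in an offline--online framework. They store the nominal branch-and-bound tree with one multiplier per node, and obtain a bound that stays valid when the objective, the right-hand side and the matrix change. They identify the balance between the strength of a bound and the effort of evaluating it as the central issue. The main limitation they report is that the tree must be generated without cuts or presolve and then kept in full. In this paper we determine the best possible worst-case balance, for the measure of strength defined below. It is attained by a method that stores no tree.

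We consider the problem
\begin{equation}\tag{P($\Delta$)}
z(\Delta)=\min\left\{(c+\Delta_c)^\top x \;\middle|\; (A+\Delta_A)x\ge b+\Delta_b,\ x\in X\right\},
\end{equation}
where $\Delta=(\Delta_A,\Delta_b,\Delta_c)$ and $A$ has $m$ rows. The set $X$ is described by finite variable bounds, integrality requirements, and any number of linear constraints that never change. We write $z_\varepsilon(\Delta)$ for the optimal value when the right-hand side is lowered by $\varepsilon\one$. A minimum over the empty set is $+\infty$. We assume that P($0$) is feasible and fix an optimal solution $x^*$.

Call the objective row $0$. For each row $i\in\{0,\dots,m\}$ we are given a set $J_i$ of at most $n$ binary variables whose coefficients in that row may change. The other variables are of any type. For $0\le k\le m$, let $\DD_k$ be the set of perturbations that change coefficients only in the sets $J_i$ and leave all but at most $k$ constraints untouched. These $k$ constraints are not known offline, and the sizes of the changes are unrestricted.

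By complementing variables we assume that
\[
x^*_j=0\qquad\text{for all } j\in J_0\cup\dots\cup J_m .
\]
This shifts the perturbed objective by a known constant and moves the effect of $\Delta_A$ on $x^*$ into $\Delta_b$. Let $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$, applied entrywise. Then $\Delta_c^-$ and $\Delta_A^+$ are the coefficient changes that reward a departure from $x^*$.

\begin{definition}\label{def:distortion}
For $\alpha\ge1$, the \emph{magnified perturbation} is
\[
\Delta^{[\alpha]}:=\left(\alpha\Delta_A^+,\ \alpha\Delta_b^-+\Delta_b^+/\alpha,\ \alpha\Delta_c^-\right).
\]
A function $f$ has \emph{distortion} $\alpha$ and \emph{tolerance} $\varepsilon$ on $\DD_k$ if
\[
z_\varepsilon(\Delta^{[\alpha]})\le f(\Delta)\le z(\Delta)\qquad\text{for all }\Delta\in\DD_k .
\]
\end{definition}

If $\Delta$ only lowers costs and relaxes constraints, then $\Delta^{[\alpha]}=\alpha\Delta$, so $f(\Delta)$ lies between the true values at $\alpha\Delta$ and at $\Delta$. In particular, up to the tolerance, $f$ proves that $x^*$ survives $\Delta$ whenever $x^*$ would survive $\alpha\Delta$. We measure the error in the data because the value function of a MILP has jumps.

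The bound from the nominal tree need not have finite distortion. The problem $\min\{0\cdot x\mid -2x\ge-1,\ x\in\{0,1\}\}$ is solved at the root with multiplier zero. For $\Delta_c<0$ the resulting bound is $\Delta_c$, although the optimal value is always zero.

\paragraph{Related papers.}
Dual functions built from search trees go back to Schrage and Wolsey~\cite{SW}, and were extended to general perturbations in~\cite{DH,DBD}. Cifuentes, Dey and Xu~\cite{CDX} show that the change in value under a right-hand-side perturbation is NP-hard to approximate. K{\i}l{\i}n\c{c}-Karzan et al.~\cite{KK} use a sequence of MILP solves to approximate the \emph{stability region}, the set of costs for which $x^*$ stays optimal. This is the closest precedent for our offline phase. Combining the ranges of individual costs by convexity, as in the 100\% rule~\cite{FL}, can lose a factor $n$. Friedlander~\cite{Fr} bounds the stability radius for randomly perturbed costs, whereas our results hold for every instance.

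When only costs change, the factor $\sqrt n$ is familiar in other language, and we do not claim it as new. It appears in John's theorem~\cite{John}, in Barvinok's trade-off for approximating convex bodies by polytopes~\cite{Bar}, and in the upper and lower bounds for sketches of set functions~\cite{GHIM,BDF}. Woodruff and Yasuda~\cite{WY} obtain it, up to logarithms, for points that arrive in a prescribed order.

These results handle one linear function at a time and rest on convexity. Once constraints change, the perturbations that $x^*$ survives no longer form a convex set. For example, if a cheap solution violates two constraints, then relaxing either one may be harmless while relaxing both by half as much is not. A stored point must therefore imitate a competing solution in all perturbed rows \emph{simultaneously}, and separate sketches of the rows do not provide this. To our knowledge, no sublinear distortion was known for this setting.

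\paragraph{Main Contributions.}
\begin{enumerate}
\item \emph{Dual bounds from a pool.} For every $\varepsilon>0$ we construct a pool that gives distortion $O(\sqrt{(k+1)n})$ and tolerance $\varepsilon$ on $\DD_k$ (Theorem~\ref{thm:main}). For fixed $k$ it has $O(n^{k+1}(m\log(2U/\varepsilon))^k)$ points, where $U\ge\varepsilon$ bounds the residuals of the rows. Larger pools give smaller distortion. Corollary~\ref{cor:general} gives a weaker guarantee when coefficients of non-binary variables change.

\item \emph{Matching lower bounds.} Any finite distortion requires $n^{k+1}$ bits in the worst case, and storage polynomial in $n$ forces distortion $\Omega(\sqrt n)$ (Theorem~\ref{thm:lower}). For smaller distortions the two bounds match up to a logarithm in the exponent (Corollary~\ref{cor:tradeoff}). Even with storage polynomial in the size of the whole MILP, distortion $n^{1/2-\gamma}$ cannot be achieved by polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:np}).

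\item \emph{Trees.} For cost perturbations with a bounded stability region, the bound of~\cite{DBD} can be made exact on that region scaled by $1/\sqrt n$. It suffices to join the trees of $n+1$ suitable instances (Theorem~\ref{thm:tree}).
\end{enumerate}

Section~\ref{sec:pool} constructs and analyzes the pool. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:tree} treats trees, and Section~\ref{sec:conclusion} lists what remains open.

\section{Generalized dual from a solution pool}\label{sec:pool}

\subsection{The pool bound}

A \emph{pool} is a finite set $\PP\subseteq X$. Its points need not satisfy $Ax\ge b$. Given $\alpha$ and $\varepsilon$, define
\begin{equation}\label{eq:f}
f_\PP(\Delta):=\min\left\{(c+\alpha\Delta_c^-)^\top x\;\middle|\; x\in\PP,\ (A+\alpha\Delta_A^+)x\ge b+\alpha\Delta_b^-+\Delta_b^+/\alpha-\varepsilon\one\right\}.
\end{equation}
If the nominal cost and residuals of each point are stored, evaluating \eqref{eq:f} takes $k+1$ inner products of length $n$ per point, followed by comparisons and a minimum. The points can be processed in parallel.

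Since $\PP\subseteq X$, every pool satisfies $f_\PP(\Delta)\ge z_\varepsilon(\Delta^{[\alpha]})$. The difficulty is to choose a small pool for which $f_\PP$ is a \emph{lower} bound on $z$.

Let $g_i(x):=b_i-A_ix$ be the residual of constraint $i$. Fix $U\ge\varepsilon>0$ with $|g_i(x)|\le U$ for all $i$ and all $x\in X$, and set $L:=2\lceil\log_2(U/\varepsilon)\rceil+3$.

\begin{theorem}\label{thm:main}
Let $0\le k\le m$ and $1\le r\le n$ be integers, and put
\[
\beta:=1+\sqrt{(2k+2)^{1/r}\,\frac nr},\qquad \alpha:=2\beta,\qquad
T:=\begin{cases}2(n+\sqrt n+1)^{k+1},& r=1,\\ (4n/r)^{2(k+1)r},& r\ge2.\end{cases}
\]
There is a pool $\PP$ with at most $\binom mk L^k\,T$ points such that
\[
z_\varepsilon(\Delta^{[\alpha]})\le f_\PP(\Delta)\le z(\Delta)\qquad\text{for all }\Delta\in\DD_k .
\]
It is found by solving at most $\binom mkL^k(T+1)$ MILPs over $X$. Each of them keeps the $m$ nominal rows, with modified right-hand sides, and adds $O((k+1)(n+T))$ variables and constraints.
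\end{theorem}

\begin{remark}
Only the answers of the offline solves are used, so the solver may apply cuts, presolve and symmetry handling freely. If $k=0$, or if all residuals are integers on $X$ and the pool is built with $\varepsilon=1$, the proof shows that the term $\varepsilon\one$ can be deleted from \eqref{eq:f}.
\end{remark}

\begin{remark}
A perturbation of many constraints can be bounded by grouping them. For a group $G$, move the constraints $A_ix+s\ge b_i$, $i\in G$, into $X$, where $s$ is a new variable with sufficiently wide bounds. Keep $-s\ge0$ as a single perturbable row. Giving that row the coefficient changes $\max_{i\in G}(\Delta_A)_{ij}$ and the right-hand-side change $\min_{i\in G}(\Delta_b)_i$ yields a relaxation of P($\Delta$). The theorem applies to this relaxation, with $k$ counting groups and $n$ counting columns per group.
\end{remark}

\subsection{Offline choice of the pool}\label{subsec:offline}

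We first fix the scale of the residuals, using a geometric grid as in~\cite{PY}. Let
\[
\Theta:=\{0\}\cup\{\pm2^l\varepsilon:\ l=0,\dots,\lceil\log_2(U/\varepsilon)\rceil\},
\]
so that $|\Theta|=L$. For a set $R\subseteq[m]$ of $k$ constraints and a vector $\theta\in\Theta^R$, define the \emph{cell}
\[
X_{R,\theta}:=\{x\in X:\ g_i(x)\le\theta_i\ \ \forall i\in R,\quad g_i(x)\le0\ \ \forall i\in[m]\setminus R\}.
\]
There are $\binom mkL^k$ cells. We build a list of points for each cell and let $\PP$ be the union of the lists.

Fix a cell and write $\bar R=R\cup\{0\}$. Vectors indexed by $J_i$ are padded with zeros when necessary. A \emph{test} for a point $x$ is a tuple $p=(p^i)_{i\in\bar R}$ in which each $p^i$ is either zero or a probability vector supported on $\{j\in J_i:x_j=1\}$. A point $x'$ \emph{passes} the test if
\[
(p^i)^\top x'>1/\beta\qquad\text{for every $i\in\bar R$ with }p^i\ne0 .
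\]
Suppose $x^1,\dots,x^{t-1}$ have been selected. Let $x^t$ be a point of least nominal cost among those points of the cell that have a test passed by none of $x^1,\dots,x^{t-1}$. Stop when there is no such point. This step is the MILP
\begin{equation}\label{eq:step}
\begin{aligned}
\min\ \ &c^\top x\\
\text{s.t.}\ \ &x\in X_{R,\theta},\\
&0\le p^i_j\le x_j\ \ \forall j\in J_i,\qquad \one^\top p^i\le1 &&\forall i\in\bar R,\\
&\one^\top p^i\ge\sigma_{is},\qquad (p^i)^\top x^s\le 1/\beta+1-\sigma_{is},\qquad \sigma_{is}\in\{0,1\} &&\forall i\in\bar R,\ s<t,\\
&\textstyle\sum_{i\in\bar R}\sigma_{is}\ge1 &&\forall s<t .
\end{aligned}
\end{equation}
Here $\sigma_{is}=1$ records that $x^s$ fails in row $i$. A test is recovered from a solution by replacing each $p^i$ with $\one^\top p^i<1$ by zero.

Selecting points in order of cost, as is done for weighted representative families~\cite{FLPS}, avoids any discretization of the objective.

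\begin{lemma}\label{lem:represent}
Suppose the procedure stops. For every $x\in X_{R,\theta}$ and all $w^i\in\R^{J_i}_+$, $i\in\bar R$, there is a selected point $x'$ with
\[
c^\top x'\le c^\top x\qquad\text{and}\qquad \beta\,(w^i)^\top x'\ge (w^i)^\top x\quad\forall i\in\bar R .
\]
\end{lemma}

\begin{proof}
Let $p^i_j=w^i_jx_j/(w^i)^\top x$ if $(w^i)^\top x>0$, and let $p^i=0$ otherwise. This is a test for $x$. Since the procedure stopped, some selected point passes it. Let $x^s$ be the first one. Then $x$ was eligible at step $s$, so $c^\top x^s\le c^\top x$. If $p^i\ne0$, then
\[
(w^i)^\top x^s\ge\sum_{j\in J_i}w^i_jx_jx^s_j=\big((w^i)^\top x\big)\,(p^i)^\top x^s>(w^i)^\top x/\beta .
\]
If $p^i=0$, the required inequality is trivial.
\end{proof}

\subsection{Worst-case analysis}

It remains to show that the procedure stops early. This is the main step, and it is a statement about probability vectors alone. For a vector $p$ and an index set $H$, write $p(H)=\sum_{j\in H}p_j$.

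\begin{lemma}\label{lem:count}
Let $q\ge1$ and $1\le r\le n$ be integers, and let $\beta\ge1+\sqrt{(2q)^{1/r}n/r}$. For $t\in[N]$ and $i\in[q]$, let $p^i_t\in\R^n$ be zero or a probability vector. Suppose that every pair $s<t$ is \emph{separated} by some row $i\in[q]$, meaning that
\[
p^i_t\ne0\qquad\text{and}\qquad p^i_t(\supp p^i_s)\le1/\beta .
\]
Then $N\le(4n/r)^{2qr}$. If $r=1$, then also $N\le2(n+\sqrt n+1)^q$.
\end{lemma}

The proof first removes the large entries of each vector by enumeration. For one row, the remainder is handled by the Gram matrix argument behind the Johnson bound~\cite{Joh}. For several rows we multiply the Gram matrices entrywise, in the spirit of~\cite{Lov}. A pair is separated in only one row, and its entries in the other rows may be large, so the product need not be small. We therefore compare the product with the products that omit one row.

\begin{proof}
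\emph{Classes.} For each vector $p$, let its \emph{head} $H(p)$ be the set of indices $j$ with $p_j>1/(\beta r)$. If there are more than $r$ such indices, keep the first $r$. Call $p$ \emph{light} if $p\ne0$ and $p(H(p))\le1/\beta$. The head of a light vector has at most $r-1$ elements, and hence all its other entries are at most $1/(\beta r)$.

Put $s$ and $t$ in the same class if, in every row $i$, the vectors $p^i_s$ and $p^i_t$ have the same head and are both light or both not light. Fix a class with $M$ members, and let $I$ be its set of light rows.

A row $i\notin I$ separates no pair $s<t$ of the class. Indeed, either $p^i_t=0$, or the common head lies in $\supp p^i_s$ and has mass greater than $1/\beta$ under $p^i_t$. Thus every pair is separated by a row of $I$. We claim that
\begin{equation}\label{eq:class}
M\le2D^{|I|},\qquad\text{where } D:=(n/r)^{r/2}.
\end{equation}
If $I=\emptyset$, then $M\le1$, so assume $I\ne\emptyset$.

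\emph{Gram matrices.} For $i\in I$, obtain a probability vector $\bar p^i_t$ from $p^i_t$ by deleting the head and rescaling. The scaling factor is at most $\beta/(\beta-1)$. Hence
\[
\|\bar p^i_t\|_\infty\le\frac1{(\beta-1)r},\qquad\text{and}\qquad \bar p^i_t(\supp\bar p^i_s)\le\frac1{\beta-1}\quad\text{if row $i$ separates $s<t$.}
\]
Define the symmetric nonnegative $M\times M$ matrix $G^i$ by $G^i_{st}=\big(n\langle\bar p^i_s,\bar p^i_t\rangle\big)^r$. The assumption on $\beta$ gives
\begin{align}
G^i_{tt}&\le\left(\frac n{(\beta-1)r}\right)^r\le D, \label{eq:diag}\\
G^i_{st}&\le\left(\frac n{(\beta-1)^2r}\right)^r\le\frac1{2q}\qquad\text{if row $i$ separates $s$ and $t$.}\label{eq:off}
\end{align}

Let $E$ be the all-ones matrix and let $\circ$ denote the entrywise product. By the Schur product theorem,
\begin{equation}\label{eq:schur}
B\succeq E\ \text{ and }\ B'\succeq0\qquad\Longrightarrow\qquad B\circ B'\succeq E\circ B'=B'.
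\end{equation}
Since the $\bar p^i_t$ are probability vectors,
\[
n\langle\bar p^i_s,\bar p^i_t\rangle=1+n\left\langle\bar p^i_s-\tfrac1n\one,\ \bar p^i_t-\tfrac1n\one\right\rangle .
\]
So the matrix with these entries is $\succeq E$, and repeated use of \eqref{eq:schur} gives $G^i\succeq E$.

\emph{Omitting one row.} Let
\[
\Phi:=\sum_{s,t}\ \prod_{l\in I}G^l_{st},\qquad \Phi_i:=\sum_{s,t}\ \prod_{l\in I\setminus\{i\}}G^l_{st}\quad(i\in I).
\]
Applying \eqref{eq:schur} and evaluating the quadratic forms at $\one$, we obtain
\[
\Phi\ge\Phi_i\ge M^2\qquad\text{for every }i\in I .
\]
By \eqref{eq:diag}, the terms of $\Phi$ with $s=t$ sum to at most $MD^{|I|}$. By \eqref{eq:off}, each term with $s\ne t$ is at most $1/(2q)$ times the corresponding term of some $\Phi_i$. All terms are nonnegative, so
\[
\Phi\le MD^{|I|}+\frac1{2q}\sum_{i\in I}\Phi_i\le MD^{|I|}+\frac\Phi2 .
\]
Therefore $M^2\le\Phi\le2MD^{|I|}$, which proves \eqref{eq:class}.

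\emph{Summing over classes.} In each row there are at most $h_r:=\sum_{l=0}^r\binom nl$ possible heads, and at most $h_{r-1}$ possible heads of light vectors. By \eqref{eq:class},
\[
N\le2\,(h_r+h_{r-1}D)^q .
\]
For $r=1$ this is $2(n+1+\sqrt n)^q$. In general $h_{r-1}\le h_r\le(en/r)^r$ and $D\ge1$, so
\[
N\le 2\cdot2^q\,e^{qr}(n/r)^{3qr/2}\le(4n/r)^{2qr}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Size.} Fix a cell, and let $p_t$ be the test with which $x^t$ was selected. For $s<t$, the point $x^s$ fails this test. So some row $i$ has $p^i_t\ne0$ and $(p^i_t)^\top x^s\le1/\beta$. Since $x^s_j=1$ on $\supp p^i_s$, row $i$ separates $s$ and $t$. Identifying each $J_i$ with a subset of $[n]$, Lemma~\ref{lem:count} with $q=k+1$ shows that at most $T$ points are selected. One further solve of \eqref{eq:step} detects that the procedure has stopped.

\emph{Validity.} Let $\Delta\in\DD_k$. We may assume that P($\Delta$) has an optimal solution $x$, since otherwise $z(\Delta)=+\infty$. Choose a set $R$ of $k$ constraints containing all those that change. Put $w^0=-\Delta_c^-$, and let $w^i$ be row $i$ of $\Delta_A^+$ for $i\in R$. Feasibility of $x$ gives
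\begin{equation}\label{eq:feas}
g_i(x)\le(w^i)^\top x-(\Delta_b)_i\quad\forall i\in R,\qquad g_i(x)\le0\quad\forall i\notin R .
\end{equation}

For $i\in R$, let $\theta_i$ be the least element of $\Theta$ that is at least $g_i(x)$. Then $x\in X_{R,\theta}$. Let $\psi(t):=\max\{2t,t/2\}$. If $|g_i(x)|\ge\varepsilon$ or $g_i(x)=0$, then $\theta_i\le\psi(g_i(x))$. Otherwise $\theta_i=\varepsilon$ when $g_i(x)>0$, and $\theta_i=0$ when $g_i(x)<0$. In every case,
\begin{equation}\label{eq:round}
\theta_i\le\psi(g_i(x))+\varepsilon .
\end{equation}

Let $x'\in\PP\cap X_{R,\theta}$ be the point given by Lemma~\ref{lem:represent}. It satisfies all constraints outside $R$. The function $\psi$ is increasing and subadditive, so \eqref{eq:feas} and \eqref{eq:round} give, for $i\in R$,
\begin{align*}
g_i(x')\le\theta_i&\le\psi\big((w^i)^\top x\big)+\psi\big(-(\Delta_b)_i\big)+\varepsilon\\
&=2(w^i)^\top x-\big(2\Delta_b^-+\Delta_b^+/2\big)_i+\varepsilon\\
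&\le\alpha(w^i)^\top x'-\big(\alpha\Delta_b^-+\Delta_b^+/\alpha\big)_i+\varepsilon .
\end{align*}
The last step uses $\alpha=2\beta\ge2$. Thus $x'$ is feasible in \eqref{eq:f}, and
\[
f_\PP(\Delta)\le c^\top x'-\alpha(w^0)^\top x'\le c^\top x-(w^0)^\top x\le(c+\Delta_c)^\top x=z(\Delta).
\]
The inequality $f_\PP(\Delta)\ge z_\varepsilon(\Delta^{[\alpha]})$ holds because $\PP\subseteq X$.
\end{proof}

\subsection{Continuous and general integer columns}

In this subsection the sets $J_i$ may contain variables of any type. Translate and scale them so that $x^*_j=0$ and $|x_j|\le1$ on $X$. Such a variable can leave $x^*$ in either direction, so we compare with the worst choice of signs.

\begin{corollary}\label{cor:general}
Let $H\ge1$ be an integer, and define $\alpha$ and $T$ as in Theorem~\ref{thm:main} with $nH$ in place of $n$. A pool of at most $\binom mkL^kT$ points determines a function $f$ such that, for all $\Delta\in\DD_k$,
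\[
\inf_{\Delta'}\,z_{\varepsilon+\alpha\eta}(\Delta')-\eta\ \le\ f(\Delta)\ \le\ z(\Delta).
\]
Here $\eta$ is $2^{-H}$ times the largest $\ell_1$-norm among $\Delta_c$ and the rows of $\Delta_A$. The infimum is over all $\Delta'$ with $|\Delta'_A|\le2\alpha|\Delta_A|$ and $|\Delta'_c|\le2\alpha|\Delta_c|$ entrywise, and $\Delta'_b=\alpha\Delta_b^-+\Delta_b^+/\alpha$.
\end{corollary}

\begin{proof}
For each perturbable column $j$ and each $h\in[H]$, add a binary variable $y_{jh}$ of zero cost that may equal $1$ only if $|x_j|\ge2^{-h}$. This disjunction is MILP-representable because $x_j$ is bounded. Let $\hat x_j=\sum_h2^{-h}y_{jh}$. Always $\hat x_j\le2|x_j|$. If every $y_{jh}$ is as large as permitted, then also $\hat x_j\ge|x_j|-2^{-H}$.

Define a perturbation $\Gamma$ of the extended problem as follows. Subtract $|\Delta_c|^\top\hat x$ from the objective, and add $|\Delta_A|\hat x$ to the left-hand sides. Add $(\Delta_b)_i-\eta$ to the right-hand side of each constraint that $\Delta$ changes. In each row, $\Gamma$ affects only $nH$ designated binary variables, all of which vanish at $x^*$. Apply Theorem~\ref{thm:main} to the extended problem and set $f(\Delta):=f_\PP(\Gamma)-\eta$.

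If $x$ is feasible for $\Delta$, then $x$ with the largest permitted $y$ is feasible for $\Gamma$, at cost at most $(c+\Delta_c)^\top x+\eta$. Hence $f(\Delta)\le z(\Delta)$.

For the other inequality we may assume that some $(x,y)$ attains $f_\PP(\Gamma)$. Choose $(\Delta'_A)_{ij}=2\alpha|(\Delta_A)_{ij}|\operatorname{sign}x_j$ and $(\Delta'_c)_j=-2\alpha|(\Delta_c)_j|\operatorname{sign}x_j$. The map $t\mapsto\alpha t^-+t^+/\alpha$ is $\alpha$-Lipschitz and $\hat x_j\le2|x_j|$. So $x$ satisfies the constraints of P($\Delta'$) up to $\varepsilon+\alpha\eta$, at cost at most $f_\PP(\Gamma)$.
\end{proof}

\section{Lower bounds for arbitrary dual functions}\label{sec:lower}

We now show that no other kind of stored information does substantially better in the worst case. A \emph{scheme} maps each instance to a bit string, and computes $f(\Delta)$ from that string and $\Delta$ alone. There is no limit on offline or online computation. The string may encode trees, multipliers, cuts or a presolved model.

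\begin{theorem}[Tightness of Theorem~\ref{thm:main}]\label{thm:lower}
Let $\alpha\ge1$ be an integer and let $\varepsilon<1$. Suppose a scheme has distortion $\alpha$ and tolerance $\varepsilon$ on $\DD_k$ for all pure binary instances with $m=k$ and $|J_i|\le n$. Then on some such instance with $U\le2n$ it stores at least $C^{k+1}$ bits, where $C$ is any of the following numbers:
\begin{enumerate}
\item $C=n$;
\item $C=Q^{\lceil Q/\alpha\rceil}$, for a prime $Q\le\sqrt n$;
\item $C=2^{\lfloor n/(6\alpha)\rfloor/\alpha}$.
\end{enumerate}
In particular, storage polynomial in $n$ forces $\alpha=\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}
We first find an integer $d\ge1$ and a family $\mathcal C$ of at least $C$ subsets of $[n]$, each of size $d$, any two of which share fewer than $d/\alpha$ elements. The constructions are standard.
\begin{enumerate}
\item Take the singletons.
\item As in~\cite{NW}, take the graphs in $\mathbb F_Q^2$ of the polynomials of degree less than $Q/\alpha$. Here $d=Q$.
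\item Let $d=\lfloor n/(6\alpha)\rfloor$, which we may assume is positive, and let $a=\lceil d/\alpha\rceil$. View words of length $d$ over $6\alpha$ symbols as subsets of $[d]\times[6\alpha]$. The fraction of words that agree with a given word in at least $a$ positions is at most $\binom da(6\alpha)^{-a}\le(e/6)^a\le2^{-a}$. A greedy choice therefore finds $2^a$ words.
\end{enumerate}

For $F\subseteq\mathcal C^{k+1}$, consider a binary variable $h$ and $k+1$ disjoint blocks $J_0,\dots,J_k$ of $n$ binary variables. Let
\[
X=\{0\}\cup\{(1,\one_{S_0},\dots,\one_{S_k}):(S_0,\dots,S_k)\in F\},
\]
where the first coordinate is $h$. This is the set of integer points of its convex hull. The nominal objective is $(2d-1)h$, and each of the $k$ constraints reads $-(2d-1)h\ge0$. The origin is optimal.

For $S\in\mathcal C^{k+1}$, let $\Delta^S$ subtract $2$ from the costs in $S_0$, and add $2$ to the coefficients of $S_i$ in constraint $i$. Its magnification is $\alpha\Delta^S$.
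\begin{itemize}
\item If $S\in F$, the point associated with $S$ is feasible and has cost $-1$. Hence $f(\Delta^S)\le-1$.
\item If $S\notin F$, every $S'\in F$ differs from $S$ in some block $i$, and there $2\alpha|S_i\cap S'_i|\le2d-2$. Under $\alpha\Delta^S$, the point associated with $S'$ has positive cost if $i=0$. If $i\ge1$, it violates constraint $i$ by at least $1$. Hence $f(\Delta^S)\ge z_\varepsilon(\alpha\Delta^S)=0$.
\end{itemize}
So the stored string determines $F$. There are $2^{|\mathcal C|^{k+1}}$ choices of $F$, and some string therefore has length at least $|\mathcal C|^{k+1}$. The last assertion follows from item~2 with a prime $Q\ge\sqrt n/2$.
\end{proof}

By item~1, the power $n^{k+1}$ in Theorem~\ref{thm:main} is needed for any finite distortion. Thus, for fixed $k$, distortion $O(\sqrt n)$ costs essentially no more points than the weakest guarantee costs bits, while distortion $o(\sqrt n)$ costs superpolynomial storage. Below this threshold the two theorems compare as follows.

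\begin{corollary}\label{cor:tradeoff}
Let $\alpha$ be an integer with $6\le\alpha\le\sqrt{n/\log_2(2k+2)}$, let $0<\varepsilon<1$, and put $\kappa=(k+1)n/\alpha^2$. Distortion $\alpha$ with tolerance $\varepsilon$ on $\DD_k$ requires $2^{\kappa/12}$ bits in the worst case. It is always achieved by a pool of at most $\binom mkL^k\,2^{132\kappa\log_2\alpha}$ points.
\end{corollary}

\begin{proof}
Since $n\ge\alpha^2\ge6\alpha$, we have $\lfloor n/(6\alpha)\rfloor\ge n/(12\alpha)$, and item~3 gives the lower bound. For the upper bound take $r=\lceil32n/\alpha^2\rceil$. Then $\log_2(2k+2)\le r\le n$, so $2\beta\le2+2\sqrt{2n/r}\le2+\alpha/2\le\alpha$. A function with distortion $2\beta$ also has any larger distortion. Finally, $r\le33n/\alpha^2$ and $4n/r\le\alpha^2$ give $\log_2T\le132\kappa\log_2\alpha$.
\end{proof}

\begin{remark}
Dropping $\Delta_c^+$ in Definition~\ref{def:distortion} is necessary, in the sense that $\Delta^{[\alpha]}$ cannot be replaced by $\alpha\Delta$. Take $c=0$ and $X=\{0\}\cup\{(1,y):y\in F\}$ with $F\subseteq\{0,1\}^{n-1}$. For $S\subseteq[n-1]$, perturb the objective to $(|S|-\frac12)h-\sum_{j\in S}y_j+\sum_{j\notin S}y_j$. The optimal value is $-\frac12$ if $\one_S\in F$ and zero otherwise, and $z(\alpha\Delta)=\alpha z(\Delta)$. Any $f$ with $z(\alpha\Delta)\le f(\Delta)\le z(\Delta)$ thus determines $F$. This needs $2^{n-1}$ bits, however large $\alpha$ is.
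\end{remark}

The instances in Theorem~\ref{thm:lower} may have long descriptions. A MILP with a short description can be stored whole, and then the obstacle is online time.

\begin{theorem}\label{thm:np}
Fix $0<\gamma<1/2$. Suppose that every pure binary instance has a function of distortion $n^{1/2-\gamma}$ on $\DD_0$ which, for $\Delta_c\in\{0,-2\}^{J_0}$, is evaluated by a Boolean circuit of size polynomial in the encoding length of the instance. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
Given $s\ge1$, choose a prime $Q=s^{O(1)}$ with $Q^{2\gamma}\ge2s$. Put $n=Q^2$ and $\alpha=\lceil n^{1/2-\gamma}\rceil$, so that $Q/\alpha\ge s$. Read the $s$-bit encoding of a CNF formula $\varphi$ as the coefficient vector of a polynomial over $\mathbb F_Q$. Its graph $S_\varphi$ belongs to the second family in the proof of Theorem~\ref{thm:lower}, and distinct encodings give distinct graphs.

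Use the instance from that proof with $k=0$ and $F=\{S_\varphi:\varphi\text{ is satisfiable}\}$. Membership in $X$ is checked by a polynomial-size circuit, given $\varphi$ and a satisfying assignment as a witness. With one binary variable per gate, $X$ becomes the projection of a binary system of size $s^{O(1)}$. The auxiliary variables have zero cost and are not perturbed. This instance depends only on $s$. As shown above, $f(\Delta^{S_\varphi})<0$ if and only if $\varphi$ is satisfiable. Hence satisfiability has polynomial-size circuits.
\end{proof}

\section{Cost perturbations and branch-and-bound trees}\label{sec:tree}

We return to the bound of~\cite{DBD}, whose authors ask how trees other than the nominal one should be chosen. For the task of certifying that $x^*$ stays optimal under cost changes, a suitable tree also attains the factor $\sqrt n$.

In this section $Ax\ge b$ denotes all linear constraints, and only the costs in $J_0$ change. A pure branch-and-bound tree, with a box $[\ell^v,u^v]$ and a fixed multiplier $\lambda^v\ge0$ at each leaf $v$, gives the valid bound
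\begin{equation}\label{eq:tree}
f(\Delta)=\min_v\ \min_{\ell^v\le x\le u^v}\left\{(c+\Delta_c)^\top x+(\lambda^v)^\top(b-Ax)\right\}.
\end{equation}
A tree \emph{solves} an instance if each leaf LP is infeasible or has value at least the optimum. The relevant part of the stability region is
\[
K:=\{w\in\R_+^{J_0}:\ x^*\text{ is optimal for the costs }c-w\}.
\]
It is closed, convex and down-closed. It is bounded if each $x_j$, $j\in J_0$, equals $1$ in some feasible solution.

\begin{theorem}\label{thm:tree}
Suppose $K$ is bounded, and that for each $w\in K$ the instance with costs $c-w$ is solved by a tree with at most $S$ leaves. Then there is one tree with at most $(n+1)S$ leaves, and one multiplier per leaf, for which \eqref{eq:tree} satisfies $f(\Delta)=z(\Delta)$ whenever $-\sqrt n\,\Delta_c^-\in K$.
\end{theorem}

The proof uses the point of $K$ with the largest product of coordinates. The same point gives a square-root estimate for the price of proportional fairness~\cite{BFT}.

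\begin{proof}
Let $t_j=\max\{w_j:w\in K\}$, so that $t_je_j\in K$. Ignore the coordinates with $t_j=0$, and number the others so that $t_1\ge\dots\ge t_{n'}>0$, where $n'\le n$. Let $\bar w$ maximize $\sum_{j\le n'}\log w_j$ over $K$. First-order optimality gives
\[
\sum_{j\le n'}w_j/\bar w_j\le n'\le n\qquad\text{for all }w\in K .
\]

Branch along a path on $x_1,\dots,x_{n'}$. This produces the boxes $B_i=\{x_1=\dots=x_{i-1}=0,\ x_i=1\}$ for $i\in[n']$, and the box $B_0=\{x_1=\dots=x_{n'}=0\}$. Let $w^0=0$ and $w^i=(t_ie_i+\bar w)/2\in K$. Below $B_i$, attach the restriction to $B_i$ of a tree that solves the instance with costs $c-w^i$. The optimal value of that instance is $z(0)$. By LP duality, each leaf $v$ below $B_i$, feasible or not, has a multiplier with
\begin{equation}\label{eq:leaf}
(c-w^i)^\top x+(\lambda^v)^\top(b-Ax)\ge z(0)\qquad\text{for all }x\in[\ell^v,u^v].
\end{equation}

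Now let $w=-\sqrt n\,\Delta_c^-\in K$, and let $x$ be any point of $B_i$, possibly fractional, with $i\ge1$. We have $w_j\le t_i$ for $j\ge i$. The Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\[
w^\top x\le\Big(\sum_{j=i}^{n'}\frac{w_jx_j}{\bar w_j}\Big)^{1/2}\Big(\sum_{j=i}^{n'}w_j\bar w_jx_j\Big)^{1/2}\le\sqrt{n\,t_i\,\bar w^\top x}\le\sqrt n\,\frac{t_i+\bar w^\top x}2=\sqrt n\,(w^i)^\top x .
\]
On $B_0$ we have $w^\top x=0$. Thus $(c+\Delta_c)^\top x\ge(c-w^i)^\top x$ on every $B_i$, and \eqref{eq:leaf} gives $f(\Delta)\ge z(0)$. The cost of $x^*$ is unchanged, so $f(\Delta)\le z(\Delta)\le z(0)$, and equality holds throughout.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When the objective and a fixed number of constraints change in the coefficients of $n$ binary variables per row and in their right-hand sides, a polynomial pool of points gives valid dual bounds with distortion $O(\sqrt n)$. No stored information of size polynomial in $n$ improves this order in the worst case. The pool places no restriction on the solver used offline, and its size bound is independent of the size of any search tree.

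The results are worst-case guarantees, and we have not tested the method computationally. The offline problems \eqref{eq:step} may be harder than the nominal one. On the other hand, the procedure is valid for every $\beta>1$ once it stops, so on a given instance one can try a much smaller distortion than the theorem covers.

Three questions remain open. The first is the factor $\log\alpha$ in Corollary~\ref{cor:tradeoff}. The second is whether the exponent $(k+1)n/\alpha^2$ improves to about $k+n/\alpha^2$ when all rows share the same $n$ columns, since our lower bound uses disjoint sets $J_i$. The third is whether Theorem~\ref{thm:tree} has an analogue, with several trees, for perturbations of the constraints.

\begin{thebibliography}{99}

\bibitem{BDF} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan, and T.~Roughgarden. Sketching valuation functions. In \emph{Proc. SODA}, 2012.

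\bibitem{Bar} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices}, 2014(16):4341--4356, 2014.

\bibitem{BFT} D.~Bertsimas, V.~F. Farias, and N.~Trichakis. The price of fairness. \emph{Operations Research}, 59(1):17--31, 2011.

\bibitem{CDX} D.~Cifuentes, S.~S. Dey, and J.~Xu. Sensitivity analysis for mixed binary quadratic programming. \emph{Mathematical Programming}, 216:379--424, 2026.

\bibitem{DH} M.~W. Dawande and J.~N. Hooker. Inference-based sensitivity analysis for mixed integer/linear programming. \emph{Operations Research}, 48(4):623--634, 2000.

\bibitem{DBD} A.~Deza, F.~Badilla, and S.~S. Dey. Mixed-integer program sensitivity analysis via branch-and-bound trees. arXiv:2611.04415, 2026.

\bibitem{FL} M.~Fampa and J.~Lee. On the 100\% rule of linear programming. arXiv:2610.12665, 2026.

\bibitem{FLPS} F.~V. Fomin, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. \emph{Journal of the ACM}, 63(4), 2016.

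\bibitem{Fr} M.~P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

\bibitem{GHIM} M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni. Approximating submodular functions everywhere. In \emph{Proc. SODA}, 2009.

\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{Joh} S.~M. Johnson. A new upper bound for error-correcting codes. \emph{IRE Transactions on Information Theory}, 8(3):203--207, 1962.

\bibitem{KK} F.~K{\i}l{\i}n\c{c}-Karzan, A.~Toriello, S.~Ahmed, G.~Nemhauser, and M.~Savelsbergh. Approximating the stability region for binary mixed-integer programs. \emph{Operations Research Letters}, 37(4):250--254, 2009.

\bibitem{Lov} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory}, 25(1):1--7, 1979.

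\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{Journal of Computer and System Sciences}, 49(2):149--167, 1994.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. FOCS}, 2000.

\bibitem{SW} L.~Schrage and L.~Wolsey. Sensitivity analysis for branch and bound integer programming. \emph{Operations Research}, 33(5):1008--1023, 1985.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. In \emph{Proc. FOCS}, 2022.

\end{thebibliography}

\end{document}
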